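\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bff}{\boldsymbol{f}}

\title{One Clipped Critic: A Short Proof That\\ Diffusion Models Observe Only Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling error of a score-based diffusion model is usually bounded by its $L^2$ score error. Khelifa, Turner and Venkataramanan showed that the gradient component of this error already bounds the Kullback--Leibler divergence. Their proof differentiates the divergence in time, and its technical work lies in controlling the log-density ratio at infinity. We give a short proof that needs no such control. We clip the log-ratio at a height that varies slowly in space and vanishes outside a compact set. The clipped function is an admissible test function, one computation gives the bound up to an explicit error, and Fatou's lemma finishes the argument. No hypothesis on moments, on Fisher information or on the tails of the density ratio is used, so the theorem follows with the same constant under weaker assumptions.
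\end{abstract}

\section{Introduction}

A score-based diffusion model \cite{song-sde} generates data by reversing a noising process, with a learned vector field in place of the unknown score. Let $p_s$ be the noised data density at time $s\in[t_0,T]$, let $q_s$ be the density of the sampler, and let $\be_s$ be the score error. When $q_T=p_T$, Girsanov's theorem gives the familiar estimate \cite{song-ml}
\[
\KL(p_{t_0}\|q_{t_0})\le\frac12\int_{t_0}^T\sigma_s^2\,\|\be_s\|_{L^2(p_s)}^2\,\md s .
\]
Some errors have no effect on the marginals \cite{horvat}. Khelifa, Turner and Venkataramanan \cite[Theorem~3.2]{ktv} made this quantitative. They replaced $\be_s$ by its orthogonal projection $\Pi_s\be_s$ onto gradient fields:
\begin{equation}\label{eq:ktv}
\KL(p_{t_0}\|q_{t_0})\le\frac12\int_{t_0}^T\sigma_s^2\,\|\Pi_s\be_s\|_{L^2(p_s)}^2\,\md s .
\end{equation}

Formally, \eqref{eq:ktv} comes from testing the Fokker--Planck equations against $\log(p_s/q_s)$ and $p_s/q_s$. These are not admissible test functions, so a proof along these lines has three things to justify: differentiation of the divergence, integration by parts on all of $\R^d$, and approximation of $\nabla\log(p_s/q_s)$ by gradients of compactly supported functions. We ask:
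\begin{center}
\emph{Is there a test function for which all three are automatic?}
\end{center}
There is: the log-ratio clipped to the interval $[-m(\bx),m(\bx)]$, where $m$ has compact support. Following \cite[Section~4]{ktv}, we call a scalar test function a \emph{critic}.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof.} We prove \eqref{eq:ktv} with one computation on a compact set and one passage to the limit (Appendix~\ref{app:main}). The tools are the calculus of Lipschitz functions and Fatou's lemma.
\item \textbf{Fewer assumptions.} The moment and Lipschitz conditions of \cite{ktv} are dropped, as are its conditions at infinity on $p_s/q_s$ and $\nabla\log q_s$ (Theorem~\ref{thm:main}).
\end{itemize}

\paragraph{Related work.}
The closest argument is that of \cite[Appendix~B]{ktv}. It rests on the entropy dissipation identity, which also appears in \cite{chen}. A second derivation \cite[Appendix~C]{ktv} applies Girsanov's theorem to a process with the projected drift, and needs an additional martingale assumption. As reported in \cite{ktv}, Dupuis et al.\ \cite[Theorem~4.3]{dupuis} concurrently obtained a closely related bound under other assumptions. The entropy-flow lemma in their Section~3 assumes finite relative Fisher information.

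Such inequalities have an earlier history in analysis. Bogachev, R\"ockner and Shaposhnikov \cite{brs} bound the relative entropy of two Fokker--Planck solutions by the unprojected difference of their drifts. They allow much more general coefficients, and they combine an approximation of the entropy with a separate spatial cutoff. The right-hand side of \eqref{eq:ktv} is a rate functional of Dawson--G\"artner type \cite{dg}, and Duong et al.\ bound relative entropy by such functionals in \cite[Theorem~2.3]{dlps} and \cite[(1.29)]{dlpss}. The proof in \cite{dlps} combines entropy duality with the solution of an auxiliary PDE.

Our proof borrows the completion of a square from the dissipation method, and the dual formula for the divergence in the form used in \cite{nwj}. Truncated logarithms and logarithmic cutoffs are standard, and our handling of $|w|$ below is the device behind Kato's inequality \cite{kato}. The step we have not seen elsewhere is to let a compactly supported clipping height do the truncation and the localization at once.

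\paragraph{Notation.}
Our $p_s$ and $q_s$ are the $p_s^\star$ and $\hat p_s$ of \cite{ktv}. The operators $\nabla$ and $\Delta$ act on $\bx\in\R^d$, and $|\cdot|$ is the Euclidean norm. Unmarked integrals are over $\R^d$ with respect to Lebesgue measure. We often omit the index $s$.

\section{Background}

\paragraph{Forward diffusion.}
The noising process $\md\mathbf X_s=\bff_s(\mathbf X_s)\,\md s+\sigma_s\,\md\mathbf B_s$ has marginals $p_s$, which solve
\[
\partial_sp=-\nabla\cdot(\bff p)+\tfrac12\sigma_s^2\Delta p .
\]

\paragraph{Learned reverse process.}
Given a score network $\bs_\theta$, the sampler runs from $T$ down to $t_0$ with drift $\bff-\sigma_s^2\bs_\theta$ and diffusion coefficient $\sigma_s$. Its marginals $q_s$ solve
\[
\partial_sq=-\nabla\cdot\big((\bff-\sigma_s^2\bs_\theta)q\big)-\tfrac12\sigma_s^2\Delta q .
\]
Set $\be:=\bs_\theta-\nabla\log p$ and $\bb:=2(\bs_\theta-\bff/\sigma_s^2)$. In weak form, the two equations say that for a.e.\ $s$ and all $\psi\in C_c^\infty(\R^d)$,
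\begin{align}
\int\psi\,\partial_sp&=\frac{\sigma_s^2}{2}\int\nabla\psi\cdot(\nabla p-p\,\bb+2p\,\be),\label{eq:p}\\
\int\psi\,\partial_sq&=\frac{\sigma_s^2}{2}\int\nabla\psi\cdot(\nabla q-q\,\bb).\label{eq:q}
\end{align}
The exceptional set of times does not depend on $\psi$, since it suffices to test a countable dense family.

\paragraph{Gradient fields.}
Let $\cG_s$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$ in $L^2(p_s;\R^d)$, and let $\Pi_s$ be the orthogonal projection onto $\cG_s$.

\paragraph{Assumptions.}
\begin{itemize}
\item[\textbf{(H1)}] \textbf{Densities.} $p_s$ and $q_s$ are strictly positive probability densities, jointly $C^1$ on $[t_0,T]\times\R^d$.
\item[\textbf{(H2)}] \textbf{Coefficients.} $\sigma$ is continuous and positive on $[t_0,T]$, and $\bff,\bs_\theta$ are Borel. There is a constant $C$ such that, for a.e.\ $s$, we have $\be_s\in L^2(p_s;\R^d)$ and $|\bff_s(\bx)|+|\bs_\theta(\bx,s)|\le C(1+|\bx|)$ for all $\bx$.
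\end{itemize}

\paragraph{Role of the assumptions.}
Both follow from Assumptions (A1)--(A4) of \cite{ktv}. Indeed, (H1) is contained in (A1) and (A3). Everything in (H2) is contained in (A2), except for $\be_s\in L^2(p_s;\R^d)$. That holds because \cite{ktv} assumes linear growth of $\be_s$ and a finite second moment of $p_s$. We make no other use of those two conditions. Nor do we use the local Lipschitz condition in (A2), the requirement in (A3) that
\[
\int_{t_0}^T\!\!\int\Big(|\partial_sp|\,\big(1+|\log(p/q)|\big)+|\partial_sq|\,p/q\Big)\,\md\bx\,\md s<\infty,
\]
or (A4), which asks that $\nabla\log q_s$ grow at most linearly and that $\nabla\log p_s,\nabla\log q_s\in L^2(p_s;\R^d)$.

\section{The Clipped Critic and the Gradient Bound}

\paragraph{Clipping the log-ratio.}
Fix a height function $m\in C_c^\infty(\R^d)$ with $m\ge0$, independent of time, and define
\begin{equation}\label{eq:def}
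\varphi:=\max\big\{-m,\ \min\{\log(p/q),\,m\}\big\},\qquad
h_m:=\varphi\,p-(e^\varphi-1)\,q,\qquad
w:=p-e^\varphi q .
\end{equation}
The concave function $z\mapsto zp-(e^z-1)q$ vanishes at $0$ and is largest at $\log(p/q)$. Since $\varphi$ lies between these two points,
\begin{equation}\label{eq:basic}
0\le h_m\le h:=p\log(p/q)-p+q,\qquad |w|\le|p-q| .
\end{equation}
Moreover $\int h=\KL(p_s\|q_s)$, and $h_m=h$ wherever $m\ge|\log(p/q)|$. The residual $w$ records where clipping takes place:
\begin{equation}\label{eq:alt}
\varphi=m\ \text{ on the open set }\{w>0\},\qquad
\varphi=-m\ \text{ on the open set }\{w<0\}.
\end{equation}
So at each point, either the critic is the exact log-ratio or its derivatives are those of $\pm m$. We are free to make the latter as small as we like. This gives the following result (proof in Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Under \textnormal{(H1)--(H2)}, for every $t\in[t_0,T]$,
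\[
\KL(p_t\|q_t)\le\KL(p_T\|q_T)+\frac12\int_t^T\sigma_s^2\,\|\Pi_s\be_s\|_{L^2(p_s)}^2\,\md s .
\]
\end{theorem}

Taking $t=t_0$ and $q_T=p_T$ gives \eqref{eq:ktv}, that is, \cite[Theorem~3.2]{ktv} in full.

\paragraph{Invisible errors.}
For completeness we also recover the qualitative result \cite[Theorem~3.1]{ktv} (proof in Appendix~\ref{app:cor}). Part (ii) is now a special case of the bound. The arguments for (i) and (iii) are those of \cite{ktv}.

\begin{corollary}\label{cor}
Assume \textnormal{(A1)--(A4)} of \cite{ktv} and $q_T=p_T$. Write $\mathcal E:=\int_{t_0}^T\|\be_s\|^2_{L^2(p_s)}\,\md s$.
\begin{enumerate}
\item[\textnormal{(i)}] Equation \eqref{eq:p} remains true with $\Pi_s\be_s$ in place of $\be_s$.
\item[\textnormal{(ii)}] If $\Pi_s\be_s=0$ for a.e.\ $s$, then $q_s=p_s$ for all $s$, although $\mathcal E>0$ unless $\be=0$ a.e.
\item[\textnormal{(iii)}] Let $d\ge2$, let $\mathrm{Div}$ be a divergence that vanishes on equal arguments, and let $F$ be strictly increasing with $F(0)=0$. Then $\mathrm{Div}(p_{t_0}\|q_{t_0})\ge F(\mathcal E)$ fails for some score field satisfying the same assumptions.
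\end{enumerate}
\end{corollary}

\paragraph{Remarks.}
\begin{enumerate}
\item \emph{What is removed.} The proof in \cite{ktv} establishes an integration by parts formula on $\R^d$ (Lemma~B.1). It then derives growth estimates for the log-ratio, checks integrability for two pairs of functions, and shows that $\nabla\log(p_s/q_s)\in\cG_s$ (Proposition~B.2). Finally it differentiates the full divergence (Lemma~B.3). None of these statements is needed here. In exchange we have one remainder term, bounded by a supremum norm times $\int|p-q|\le2$.

\item \emph{Why clip rather than multiply.} If the log-ratio is multiplied by a cutoff $\chi$, its gradient contains $\log(p/q)\,\nabla\chi$. Controlling this term takes a tail estimate or a further truncation. Clipping produces no such term.

\item \emph{No auxiliary dynamics.} The field $\Pi_s\be_s$ is never used as a drift, so its regularity is irrelevant. The critic is explicit, so there is no SDE or dual PDE to solve.
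\end{enumerate}

\section{Discussion and Future Work}

The bound \eqref{eq:ktv} needs no information about the density ratio at infinity. Even the linear growth of the drift enters at only one point: it provides heights $m_n\to\infty$ for which $\Delta m_n$, $\nabla m_n$ and $\bb\cdot\nabla m_n$ tend to zero uniformly. Like \cite{ktv}, we assume positive differentiable densities, and we have not tried to reach the generality of \cite{brs}. Our proof also discards a nonnegative square in \eqref{eq:square}. It would be interesting to know whether keeping part of it gives equally short proofs of the time-weighted bounds of \cite{dupuis}.

\appendix

\section{Proofs of Main Results}

\subsection{Preliminary facts}

We use two textbook facts \cite[Sections~3.1 and~4.2]{eg}. First, locally Lipschitz functions obey the usual rules of calculus almost everywhere, and the gradient of such a function vanishes a.e.\ on its zero set. Second, the mollifications of a compactly supported Lipschitz function $\psi$ converge to it in $H^1$, with supports in a fixed ball. Hence any such $\psi$ may be used in \eqref{eq:p} and \eqref{eq:q}, and $\nabla\psi\in\cG_s$.

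\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $\varphi$, $h_m$ and $w$ be as in \eqref{eq:def}. By (H1) they are locally Lipschitz on $[t_0,T]\times\R^d$, and $\varphi$ and $h_m$ vanish for $\bx$ outside the support of $m$. Almost everywhere,
\begin{equation}\label{eq:slack}
w\,\partial_s\varphi=0,\qquad
w\,\nabla\varphi=|w|\,\nabla m,\qquad
\nabla w\cdot\nabla\varphi=\nabla|w|\cdot\nabla m .
\end{equation}
On $\{w\ne0\}$ these identities follow from \eqref{eq:alt}. On $\{w=0\}$ both sides of each vanish a.e.

\medskip
\noindent\textit{Step 1: Differentiating the clipped entropy.}
The function $K(s):=\int h_m(s,\bx)\,\md\bx$ is Lipschitz, and $K'=\int\partial_sh_m$ for a.e.\ $s$. We have
\[
\partial_sh_m=\varphi\,\partial_sp-(e^\varphi-1)\,\partial_sq+w\,\partial_s\varphi ,
\]
and the last term is zero by \eqref{eq:slack}. Take $\psi=\varphi$ in \eqref{eq:p} and $\psi=e^\varphi-1$ in \eqref{eq:q}, and subtract. Since $\nabla p-e^\varphi\nabla q=\nabla w+(p-w)\nabla\varphi$, we get, for a.e.\ $s$,
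\begin{align*}
\frac{2}{\sigma_s^2}K'(s)
&=\int\nabla\varphi\cdot\big(\nabla p-e^\varphi\nabla q-w\,\bb+2p\,\be\big)\\
&=\underbrace{\int\big(|\nabla\varphi|^2+2\,\be\cdot\nabla\varphi\big)\,p}_{=:A}
\;+\;\underbrace{\int\big(\nabla w\cdot\nabla\varphi-w\,\bb\cdot\nabla\varphi-w\,|\nabla\varphi|^2\big)}_{=:B}.
\end{align*}

\noindent\textit{Step 2: Bounding the two terms.}
Because $\nabla\varphi\in\cG_s$, we may replace $\be_s$ by $\Pi_s\be_s$ in $A$. Thus
\begin{equation}\label{eq:square}
A=\|\nabla\varphi+\Pi_s\be_s\|_{L^2(p_s)}^2-\|\Pi_s\be_s\|_{L^2(p_s)}^2\ \ge\ -\|\Pi_s\be_s\|_{L^2(p_s)}^2 .
\end{equation}
Let $\delta(m)$ be the essential supremum of $|\Delta m|+|\bb\cdot\nabla m|+|\nabla m|^2$ over $[t_0,T]\times\R^d$. By \eqref{eq:slack} and one integration by parts,
\[
B=-\int\Big(|w|\,\big(\Delta m+\bb\cdot\nabla m\big)+w\,|\nabla m|^2\Big)\ \ge\ -2\,\delta(m),
\]
since $\int|w|\le2$ by \eqref{eq:basic}. Also $K(T)\le\KL(p_T\|q_T)$ by \eqref{eq:basic}. Integrating $K'$ over $[t,T]$ therefore gives
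\begin{equation}\label{eq:finite}
\int h_m(t,\bx)\,\md\bx\ \le\ \KL(p_T\|q_T)+\frac12\int_t^T\sigma_s^2\Big(\|\Pi_s\be_s\|_{L^2(p_s)}^2+2\,\delta(m)\Big)\,\md s .
\end{equation}

\noindent\textit{Step 3: Raising the height.}
Fix $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\chi(0)=1$. Put
\[
V(\bx):=\log(1+|\bx|^2),\qquad m_n:=n\,\chi(V/n^2)\in C_c^\infty(\R^d).
\]
Then $m_n\to\infty$ pointwise. With $\chi'$ and $\chi''$ evaluated at $V/n^2$,
\[
\nabla m_n=n^{-1}\chi'\,\nabla V,\qquad
\Delta m_n=n^{-1}\chi'\,\Delta V+n^{-3}\chi''\,|\nabla V|^2 .
\]
The functions $(1+|\bx|)\,|\nabla V|$ and $\Delta V$ are bounded, and $\bb$ grows at most linearly by (H2). So $\delta(m_n)=O(1/n)$. Finally, $h_{m_n}\ge0$, and at each point $h_{m_n}=h$ for all large $n$. Fatou's lemma gives $\KL(p_t\|q_t)\le\liminf_n\int h_{m_n}(t,\bx)\,\md\bx$, and \eqref{eq:finite} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

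\begin{proof}
Part (i) holds because $\be_s-\Pi_s\be_s$ is orthogonal in $L^2(p_s;\R^d)$ to every $\nabla\psi$ in \eqref{eq:p}. Part (ii) is Theorem~\ref{thm:main} with zero right-hand side.

For (iii) we use the example from \cite{ktv}. Take an antisymmetric matrix $J\ne0$ and a nonzero $g\in C_c^\infty(\R^d)$. Then $J\nabla g\not\equiv0$, since otherwise $g$ would be constant along a fixed direction. Consider the score field $\nabla\log p+J\nabla g/p$. Its error $J\nabla g/p$ is $C^1$ and compactly supported, so $0<\mathcal E<\infty$. The new field satisfies (A2), because $\nabla\log p$ is the difference of the original score network and its error.

Since $\nabla\cdot(J\nabla g)=0$, the error term in \eqref{eq:p} vanishes, and $p$ solves \eqref{eq:q} for the new field. We now use a standard uniqueness theorem, which plays no part in Theorem~\ref{thm:main}. If $\sigma$ is continuous and positive and the drift is Borel with linear growth, then the Fokker--Planck equation has at most one probability solution with a given starting law \cite[Chapter~9]{bkrs}. So the new sampler has marginals $q_s=p_s$, and (A1), (A3) and (A4) are inherited from the original model. For this field, $\mathrm{Div}(p_{t_0}\|q_{t_0})=0<F(\mathcal E)$.
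\end{proof}

\end{document}
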